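# Efficient Distributed Labeling Requires Exponentially Large Data Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed labeling, $n$ instances from $c$ classes are sorted by teachers who each see at most $l=\alpha c$ instances and use private class names. The efficiency of this process, the number of instances per human label, was defined by letting $n$ grow before $c$. We ask how large the data set must be before this efficiency becomes available. For small $\alpha$ the answer is exponential in the number of classes. With $n\ge 3^c$ instances, efficiency $\alpha/(1+2\alpha)$ is asymptotically achievable, and this is optimal to first order in $\alpha$. Our main result is that there is an absolute constant $\delta>0$ such that no algorithm exceeds efficiency $\alpha/(1+\delta)$ when $c/\delta\le n\le e^{\delta c}$. This holds for every teacher capacity between $1/\delta$ and $\delta c$, with unlimited adaptivity and computation, even when the true labels are uniformly random.

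## 1 Introduction

Suppose that a collection of face images is to be sorted by person. A teacher who is shown a batch of images can tell which of them show the same person, but the names one teacher invents mean nothing to another. Gilad-Bachrach, Bar-Hillel and Ein-Dor (2009) formalized this task and studied the best achievable ratio $f^*(\alpha)$ of instances to human labels. They showed that for small $\alpha$ it lies asymptotically between $2\alpha/3$ and $2\alpha$.

Their definition sends the number of instances to infinity first and the number of classes second. An actual face collection may have thousands of people and only a hundred images of each. One might expect this not to matter: once every class has many instances, start-up costs such as finding a representative of each class are amortized, and more data should make no difference.

We show that it does make a difference. Most of what a teacher reports is that two instances belong to different classes. When one of them is later identified, the other loses a candidate class. These eliminations vary from instance to instance. In an exponentially large data set, instances with identical lists of eliminated classes can be collected into new batches, and almost no human effort is lost. In a smaller data set, every algorithm loses a constant fraction of it.

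### 1.1 Relevant literature

The closest work is that of Gilad-Bachrach et al. (2009), whose model we use. A teacher's answer is also known as a *strong subset query*. Black, Mazumdar and Saha (2025) study the tradeoff between the number of such queries and the number of rounds. Their algorithm uses $O(nc/l^2)$ queries when $l\le c$, so the size of the data set can affect only the constant in front of $\alpha$. Chakrabarty, Dudeja and Saulpic (2026) study randomized partition learning in few rounds. We know of no earlier result showing that this constant depends on the size of the data set.

More is known when teachers see pairs. Liu and Mukherjee (2022) determine the deterministic worst-case number of queries. Lutz, de Panafieu, Scott and Stein (2021) characterize the algorithms that are optimal for a uniformly random partition, and our Lemma 2 adapts their reduction to pairs of classes. The effect studied here does not occur for pairs: comparing each instance with the known representatives in random order matches Lemma 2 as soon as $n\gg c\gg1$.

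Our main proof counts colorings with the help of a short fingerprint of a graph. This idea goes back to Kleitman and Winston (1982); see also Galvin (2012). Lemma 9 combines the deletion recurrence for the independence polynomial with a variational bound, as Davies (2026) does for bounds in the opposite direction. The additional difficulty here is that the algorithm chooses the graph while it learns the coloring.

### 1.2 Efficiency at a given data size

There are $n$ instances with unknown labels $y\in\{1,\dots,c\}^n$. An algorithm repeatedly sends a *batch* $Q$ of at most $l$ instances to a teacher. It pays $|Q|$ labels and receives the partition of $Q$ into classes. The algorithm knows $c$ and may be adaptive and randomized. It must always output the correct partition of all the instances.

**Definition 1.** Let $L$ be the total number of labels used. The *optimal efficiency at size $n$* is
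$$f(n,c,l)=\sup_{\mathbf{alg}}\ \frac{n}{\max_y \mathbb E[L]}.$$

We write $\alpha=l/c$. The quantity $f^*(\alpha)$ is defined in the same way, with $n\to\infty$ and then $c\to\infty$ inside the supremum. Logarithms are natural.

### 1.3 Main results

In Section 2 we present the *waiting algorithm*. It shows that, as $l\to\infty$ with $l\le c$,
$$f(n,c,l)\ge(1-o(1))\frac{\alpha}{1+2\alpha}\qquad\text{for } n\ge3^c.$$
Lemma 2 gives $f^*(\alpha)\le\alpha$, so $f^*(\alpha)/\alpha\to1$ as $\alpha\to0$. This provides the benchmark for our main result, proved in Section 3. For an absolute constant $\delta>0$ and all $1/\delta\le l\le\delta c$,
$$f(n,c,l)\le\frac{\alpha}{1+\delta}\qquad\text{for } c/\delta\le n\le e^{\delta c}.$$
Thus, for every fixed $\alpha<\delta/2$, the order of the limits in the definition of efficiency matters. The efficiency crosses the gap between these two bounds when $\log n$ is of order $c$.

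## 2 An algorithm for very large data sets

Every instance $a$ carries a set $\mathrm{out}(a)$ of already discovered classes to which it is known not to belong. Only instances with the same set are sent to a teacher together. After a batch is contracted, each surviving instance waits until the survivors ahead of it have been identified.

To classify an instance *directly*, we compare it with one representative of each discovered class, and open a new class if none matches. This costs at most $2c$ labels.

---

**Algorithm 1: The waiting algorithm**

Set $\mathrm{out}(a)=\emptyset$ for all $a$, let $d=\lceil16(c/l)\log l\rceil$, and call Resolve(all instances, $0$).

Resolve$(S,r)$:

1. If $r=d$, classify $S$ directly and return.
2. Split $S$ into buckets according to $\mathrm{out}(a)$. Classify directly every bucket of size less than $2c^2$.
3. Shuffle each remaining bucket, cut it into batches of size $l$, and classify the remainder directly.
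4. Send each batch to a teacher. Keep one *survivor* from each class in the batch, in some order.
5. For $j=1,\dots,l$:
   - For the $j$-th survivor $a$ of each batch, add the classes of the preceding survivors of that batch to $\mathrm{out}(a)$.
   - Call Resolve(all the $j$-th survivors, $r+1$).
6. Give each contracted instance the class of its survivor.

---

**Theorem 1.** *Let $l\to\infty$, with $l\le c$ and $n\ge3^c$. On every input, the waiting algorithm uses at most $(1+o(1))\,n\,(c/l+2)$ labels in expectation.*

We give an instance with $k$ remaining candidate classes the potential $\phi(k)=(k+2l)/(l-1)$. The following lemma shows that the drop in potential pays for a batch.

**Lemma 1.** *Choose $l$ instances uniformly from a bucket of at least $2c^2$ instances that belong to at most $k\le c$ classes. Let $D$ be the number of classes seen, and let $M=l-D$. Then*
$$\mathbb E M\ge\Big(1-\frac1c\Big)\frac{\binom l2}{k+l},\qquad l\phi(k)-\mathbb E\sum_{j=0}^{D-1}\phi(k-j)\ge\Big(1-\frac1c\Big)l.$$

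**Proof.** If we draw with replacement, convexity gives
$$\mathbb ED\le k\big(1-(1-1/k)^l\big)=\sum_{t=0}^{l-1}(1-1/k)^t\le\sum_{t=0}^{l-1}\frac{k}{k+t},$$
so $\mathbb EM\ge\binom l2/(k+l)$. Replacing repeated instances by new random ones lowers $\mathbb EM$ by at most $\binom l2/(2c^2)$. This proves the first claim. The second follows because $l-1$ times the drop in potential equals
$$M(k+2l)+\binom D2\ge M(k+l)+\binom l2.\qquad\square$$

**Proof** *(of Theorem 1).* If the members of a batch have $k$ candidate classes, its $j$-th survivor is passed on with $k-j+1$. Summing Lemma 1 over all batches, the potentials telescope. Hence step 4 uses at most $n\phi(c)/(1-1/c)$ labels in expectation.

It remains to bound direct classification. For $l\ge4$, Lemma 1 shows that the expected number of instances shrinks by a factor of at most $1-l/(8c)$ from one depth to the next. So at most $n/l^2$ are expected to reach depth $d$, at a cost of $o(nc/l)$. There are at most $l^{d+1}=e^{o(c)}$ calls. In steps 2 and 3, each call classifies at most $2c^2\cdot2^c$ instances directly. Their total cost is $2^ce^{o(c)}=o(n)$. $\square$

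## 3 The optimal efficiency on smaller data sets

**Theorem 2.** *There is an absolute constant $\delta>0$ with the following property. If*
$$1/\delta\le l\le\delta c\qquad\text{and}\qquad c/\delta\le n\le e^{\delta c},$$
*then on uniformly random labels every algorithm has $\mathbb EL\ge(1+\delta)\,nc/l$.*

The proof is by compression. An algorithm that uses only about $nc/l$ labels wastes almost none of its comparisons. We show that the classes can then be cut into pieces of bounded size, two of which rarely meet in more than one batch. Each piece is therefore constrained to differ from many other pieces. These constraints let us describe $y$ in fewer than $n\log c$ nats.

Suppose that the theorem is false. Then there is a sequence of parameters and algorithms with
$$l\to\infty,\quad l=o(c),\quad c=o(n),\quad\log n=o(c),\quad\mathbb EL\le(1+o(1))\,nc/l.\tag{1}$$
All asymptotics below refer to this sequence. By fixing their random choices, we may take the algorithms to be deterministic. We also fix a large integer $s$, an absolute constant chosen at the end of the proof. Implied constants may depend on $s$.

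### 3.1 Useful and wasted comparisons

We reveal the answer to a batch $Q$ as $\binom{|Q|}2$ *comparisons*, in a fixed order. A comparison is *positive* if the two labels agree and *negative* otherwise. The *clusters* at a given time are the connected components of the positive comparisons so far. A *merge* is a positive comparison between different clusters. The merges form a forest on the instances.

We may assume that the members of a batch come from distinct clusters. We may also assume that each class ends as a single cluster, since this costs at most $2n=o(nc/l)$ additional labels.

A *visit* is a pair $(a,Q)$ with $a\in Q$. It is *shared* if another member of $Q$ has the same label as $a$. There are fewer than $n$ merges, so there are at most $2n$ shared visits. They take part in at most $2nl=o(nc)$ comparisons.

For $i\ne j$, let $G_{ij}$ be the graph of the comparisons made so far among the instances with label $i$ or $j$. A negative comparison between classes $i$ and $j$ is *useful* if it joins two components of $G_{ij}$. All other comparisons are *wasted*, and $W$ denotes their number. A comparison is *likely* if, given the earlier answers, it is a merge with probability at least $1/(2c)$. Let $U$ be the number of comparisons that are not likely.

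**Lemma 2.** *For every correct algorithm, the expected number of useful comparisons is at least $\frac12\big(n(c-1)-\binom c2\big)$. Moreover, $\mathbb EU\le2\,\mathbb EW$.*

**Proof.** Exchanging the labels $i$ and $j$ on one component of $G_{ij}$ preserves $G_{ij}$ and all the answers so far. So $G_{ij}$ must end up connected, or the partition would be undetermined. Summed over all $i<j$, the number of comparisons that join two components of $G_{ij}$ is therefore at least $n(c-1)-\binom c2$.

Condition on the earlier answers, and let $J_{ij}$ be the event that the next comparison joins two components of $G_{ij}$. Exchanging labels on the component of its first endpoint is an involution of $J_{ij}$ that reverses the answer. Hence
$$\Pr[J_{ij},\text{ negative}]=\Pr[J_{ij},\text{ positive}].$$
This proves the first claim. Summing over $i<j$ also gives $\Pr[\text{useful}]\le(c-1)\Pr[\text{merge}]$. A comparison that is not likely is thus wasted with probability at least $1/2$. $\square$

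Let $\Pi=\sum_Q|Q|^2\le lL$. There are at most $\Pi/2$ comparisons, so Lemma 2 implies $f^*(\alpha)\le\alpha$. Under (1), it gives $\mathbb E[W+U]=o(nc)$. By Markov's inequality, for some $\varepsilon\to0$ the bounds
$$L\le1.1\,nc/l,\qquad\Pi\le1.1\,nc,\qquad W+U\le\varepsilon nc\tag{2}$$
hold with probability at least $1/11-o(1)$.

We call an input *typical* if it satisfies (2) and avoids two events of probability $o(1)$, specified in Lemma 3 and in the proof of Lemma 5. From Lemma 4 on, all statements concern typical inputs and hold uniformly over them.

A *rule* decides, from the earlier answers, whether to select the next comparison.

**Lemma 3.** *Fix a family of at most $9^n$ rules. Outside an event of probability $o(1)$, the following holds on every run with at most $nc$ comparisons. If a rule of the family selects $h$ comparisons, where $0<h<nc$, then at most $5n/\log(nc/h)$ of them are merges.*

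**Proof.** Fix the rule and $h$, and run the algorithm against a simulated teacher. It answers positively inside a cluster. Between clusters it answers positively with odds $n/h$ if the comparison is selected, and with odds $1/c$ otherwise. We stop if the answers become inconsistent.

Consider a real transcript with at most $nc$ comparisons, $h$ of them selected. Suppose that it has $M$ merges, $M_1$ of them selected. Its real probability is at most $c^{-M}$. Its simulated probability is at least $c^{-M}(nc/h)^{M_1}e^{-2n}$. The transcripts with $(nc/h)^{M_1}>e^{5n}$ therefore have total real probability at most $e^{-3n}$. Finally, $9^n\,nc\,e^{-3n}\to0$. $\square$

We apply this to the family of rules defined in the proofs of Lemmas 7 and 8.

**Lemma 4.** *Mark any $k$ instances. Let $k_Q$ be the number of members of $Q$ whose cluster, just before $Q$, contains a mark. Then*
$$\sum_Qk_Q|Q|\le\big(1.5\sqrt{k/n}+o(1)\big)nc.$$

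**Proof.** A useful comparison between two such members reduces the number of marked components of some $G_{ij}$. Each mark lies in $c-1$ of these graphs, so there are at most $kc$ such comparisons. Thus $\sum k_Q^2\le2kc+2W+L=2kc+o(nc)$. Apply Cauchy–Schwarz and (2). $\square$

### 3.2 Small sets contain few comparisons

Let $\Delta=2s^2c$. A visit $(a,Q)$ is *young* if the batches containing $a$, up to and including $Q$, have total size at most $\Delta$. A comparison is young if both of its visits are.

Two young comparisons $aa'$ and $bb'$ *cross* if each is the first comparison of its pair, and the four pairs $ab,ab',a'b,a'b'$ were all compared before both of them. A comparison crosses at most $\Delta^2$ others.

**Lemma 5.** *There are $o(nc^3)$ crossing pairs.*

**Proof.** We first show that at most $W$ unordered crossing pairs consist of two merges. Two crossing merges lie in different classes $i$ and $j$, since otherwise $a$ and $a'$ would already have been in one cluster. Consider the bipartite graph of compared pairs between these classes. The useful comparisons form a forest in it. So the dimension of its cycle space is at most the number of wasted comparisons between the two classes.

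Each crossing pair of merges gives the cycle $(1_a-1_{a'})\otimes(1_b-1_{b'})$. These vectors are linearly independent, because the merges within each class form a forest. Summing over $i<j$ proves the claim.

Next, say that a comparison $aa'$ *awaits* a pair $\{b,b'\}$ if:

- it is young and is the first comparison of its pair;
- $ab,ab',a'b,a'b'$ were compared before it, and before any comparison of $b$ with $b'$.

This is known before the comparison is answered. Let $A$ be the number of likely comparisons that await $\{b,b'\}$, and let $A^+$ be the number of merges among them. Since $1-(1-e^{-1})/(2c)\le e^{-1/(4c)}$, the process $\exp(A/(4c)-A^+)$ is a supermartingale. Outside an event of probability $1/n$, all pairs therefore satisfy
$$A^+\ge A/(4c)-3\log n.\tag{3}$$
We require this of typical inputs.

Now count ordered crossing pairs. Let $N_0$ count those with both members likely, $N_1$ those whose first member is a merge and whose second is likely, and $N_2$ those with two merges. The comparisons that cross a young first comparison are exactly those that await its pair. Summing (3) over such comparisons, first over the likely ones and then over the merges, gives
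$$N_1\ge\frac{N_0}{4c}-3nc\log n,\qquad 2W\ge N_2\ge\frac{N_1}{4c}-3n\log n.$$
As $\log n=o(c)$, we obtain $N_0=o(nc^3)$. There are at most $2U\Delta^2=o(nc^3)$ other ordered crossing pairs. $\square$

The next lemma uses the fact that comparisons come in large cliques. Let $\nu(S)$ be the number of young comparisons with both endpoints in $S$.

**Lemma 6.** *Fix a constant $K$. Consider a list of at most $n$ sets of instances, each of size at most $Kc$, such that every instance lies in at most $Kc$ of them. Then $\sum_S\nu(S)=o(nc^2)$.*

**Proof.** Let $\chi(S)$ count the crossing pairs inside $S$. Let $\omega(S)$ be the number of visits by members of $S$, plus twice the number of repeated comparisons inside $S$. Repeated comparisons are wasted, so
$$\sum_S\omega(S)\le Kc(L+2W)=o(nc^2).$$
Lemma 5 gives $\sum_S\chi(S)=o(nc^4)$. Thus all but $o(n)$ of the sets have $\omega(S)=o(c^2)$ and $\chi(S)=o(c^4)$. Every set has $\nu(S)=O(c^2)$. It therefore suffices to show that a set satisfying these two bounds cannot have $\nu(S)\ge\beta c^2$, for any fixed $\beta>0$.

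Suppose that it does. Let $q_Q$ count the young visits to $Q$ from $S$. For $a\in S$, let $\lambda(a)\le\Delta$ be the sum of $q_Q$ over the young visits of $a$. Then
$$2\beta c^2\le\sum_Qq_Q^2=\sum_{a\in S}\lambda(a)\le Kc\Delta.$$
With $\tau=\beta/K$, the set $V=\{a\in S:\lambda(a)\ge\tau c\}$ has size at least $\beta c^2/\Delta=\Omega(c)$. Since $q_Q\le l=o(c)$, we can split the young visits of each $a\in V$ into a first and a second period, each contributing at least $\tau c/3$ to $\lambda(a)$.

For $i=1,2$, let $\Gamma_i$ be the graph on $V$ of the pairs whose first comparison falls in period $i$ of both endpoints. Let $\Gamma_i(T)$ count its ordered edges inside $T\subseteq V$. If $t_Q$ counts the period-$i$ visits to $Q$ from $T$, then $\sum t_Qq_Q\ge|T|\tau c/3$. By Cauchy–Schwarz,
$$\Gamma_i(T)\ge\sum_Qt_Q^2-\omega(S)\ge\rho|T|^2-o(c^2),\qquad\rho=\frac{\tau^2}{18Ks^2}.\tag{4}$$

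In particular, $\Gamma_1$ has $\Omega(c^2)$ edges on $O(c)$ vertices. Let $T_{aa'}$ be the common neighborhood of $a$ and $a'$ in $\Gamma_1$. Two applications of Cauchy–Schwarz give $\sum_{a,a'}|T_{aa'}|^2=\Omega(c^4)$. By (4),
$$\sum_{(b,b')\in\Gamma_2}|T_{bb'}|^2=\sum_{a,a'}\Gamma_2(T_{aa'})=\Omega(c^4),$$
and by (4) again, $\sum_{(b,b')\in\Gamma_2}\Gamma_2(T_{bb'})=\Omega(c^4)$. The last sum counts tuples in which $aa'$ and $bb'$ lie in $\Gamma_2$ and the other four pairs lie in $\Gamma_1$. In each such tuple, the first comparisons of $aa'$ and $bb'$ cross. This contradicts $\chi(S)=o(c^4)$. $\square$

### 3.3 Cutting the classes into pieces

At most $2n$ clusters are ever formed, counting the initial singletons, and any two are nested or disjoint. Call a cluster *large* if it has more than $s$ instances. A *piece* is a maximal cluster that is not large. The pieces partition the instances. Let $m$ be their number.

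A visit $(a,Q)$ is *early* if it is not shared and the piece of $a$ was not formed before $Q$. That piece is then not formed during $Q$ either. Let $H(C)$ be the set of batches that receive an early visit from the piece $C$, and let
$$B(C,C')=|H(C)\cap H(C')|.$$
Distinct pieces with $B(C,C')\ge1$ are *adjacent*. Adjacent pieces have different labels. A piece is *light* if $\sum_{Q\in H(C)}|Q|\le s^2c$. Put
$$\mu=\frac3s+\frac5{\log(\sqrt s/2)},$$
which tends to zero as $s$ grows.

**Lemma 7.** *We have $m\le\mu n$. If $d^0_Q$ is the number of light pieces $C$ with $Q\in H(C)$, then*
$$\sum_Q(d^0_Q)^2\ge\Pi-\big(3\sqrt{2\mu}+o(1)\big)nc.$$

**Proof.** The minimal large clusters are disjoint, so there are at most $n/s$ of them. Mark one instance in each. Consider the rule that selects a comparison when one of its endpoints is in a large cluster. Either that cluster contained a mark before the batch, or the visit is shared. By Lemma 4, the rule selects at most $2nc/\sqrt s$ comparisons. By Lemma 3, at most $5n/\log(\sqrt s/2)$ of them are merges.

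Every piece is a whole class, or merges with a large cluster, or is one of the two parts of a minimal large cluster. Hence
$$m\le c+\frac{5n}{\log(\sqrt s/2)}+\frac{2n}s\le\mu n.$$

At most $\Pi/(s^2c)$ pieces are not light, and they contain at most $1.1n/s$ instances. Now mark these instances, together with one instance of every piece. There are at most $2\mu n$ marks. A visit that is neither shared nor counted in Lemma 4 is an early visit from a light piece. Distinct such visits to one batch come from distinct pieces. Therefore
$$\Pi-\sum_Q(d_Q^0)^2\le2\sum_Q(|Q|-d_Q^0)|Q|\le\big(3\sqrt{2\mu}+o(1)\big)nc.\qquad\square$$

**Lemma 8.** *The sum $X$ of $\max(B(C,C')-1,0)$ over unordered pairs of distinct light pieces is $o(nc)$.*

**Proof.** At a given time, a *unit* is a nonempty intersection of a light piece with a current cluster. A *contact* is a comparison between two early visits from light pieces. Two units are *linked* if there has been a contact between them. Each unit is linked to at most $s^2c$ others.

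Consider the number of contacts minus the number of linked pairs. It starts at $0$ and ends at $X$, and it changes in only two ways:

- A contact between units that are already linked raises it by one. Such a contact is wasted.
- A merge of two units raises it by the number of units linked to both. The merging units have no early visit in the current batch, so these links come from earlier batches.

Fix $\theta>0$. Select a comparison if its endpoints lie in light pieces that are not yet formed, and earlier batches have linked their two units to at least $\lceil\theta c\rceil$ common units. Then
$$X\le W+\theta cn+s^2c\cdot\#\{\text{selected merges}\}.\tag{5}$$
This selection is a rule once we specify the integer threshold, which instances lie in light pieces, and which clusters, in order of formation, are pieces. There are at most $n8^n$ specifications. Together with the rule of Lemma 7, they form our family of at most $9^n$ rules.

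Every selected comparison is young. Indeed, the early visits of an endpoint have total batch size at most $s^2c$. The endpoint has made fewer than $s$ shared visits before the current batch, since each one enlarged its cluster. So the total size is at most $s^2c+sl\le\Delta$.

For a light piece $C$, let $S_C$ be the union of the light pieces adjacent to it. These sets satisfy the conditions of Lemma 6 with $K=s^3$. A piece contains at most $s$ units, so a selected comparison lies inside at least $\theta c/s$ of the sets $S_C$. By Lemma 6, there are $o(nc)$ selected comparisons. By Lemma 3, only $o(n)$ of them are merges. Now (5) gives $X\le(\theta+o(1))nc$, and $\theta$ is arbitrary. $\square$

Let $R=e^{s^2}$, and let $\mathcal P$ be the set of light pieces $C$ such that
$$|H(C)|+\sum_{C'\ne C,\ C'\text{ light}}\max(B(C,C')-1,0)\le\frac{c}{eR}.\tag{6}$$
Over all light pieces, the left sides sum to at most $L+2X=o(nc)$. So only $o(n)$ light pieces are omitted.

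Let $d_Q$ count the pieces $C\in\mathcal P$ with $Q\in H(C)$. Omitting one light piece lowers the sum in Lemma 7 by at most $2s^2c$. Hence
$$\sum_Qd_Q^2\ge\Pi-5\sqrt\mu\,nc.\tag{7}$$

### 3.4 A short description of the labels

Give $C\in\mathcal P$ the weight
$$w_C=\exp\Big(\sum_{Q\in H(C)}d_Q/c\Big)\le R,$$
so that $\sum_C\log w_C=\sum_Qd_Q^2/c$. For $F\subseteq\mathcal P$, let
$$Z(F)=\sum_I\prod_{C\in I}\frac{w_C}{c},$$
where $I$ runs over the subsets of $F$ that contain no adjacent pair. Let $N(C)$ be the set of pieces in $\mathcal P$ adjacent to $C$.

**Lemma 9.** $\displaystyle c\log Z(\mathcal P)\le e|\mathcal P|+\frac1{2c}\sum_Qd_Q^2$.

**Proof.** For a real vector $(\psi_Q)$, write $\psi(C)=\sum_{Q\in H(C)}\psi_Q$. Define
$$\Phi(F)=\min_\psi\Big[\sum_{C\in F}\frac{ew_C}{c}e^{-\psi(C)}+\frac12\sum_Q\psi_Q^2\Big].$$
We prove $\log Z(F)\le\Phi(F)$ by induction on $|F|$. Both sides vanish for $F=\emptyset$.

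Take the minimizer for $F$, and let $r_C$ be the term of $C$ in the first sum. Differentiating gives $\psi_Q=\sum_{C\in F:\,Q\in H(C)}r_C\ge0$, so $r_C\le eR/c$. Fix $C\in F$, and let $u$ be the sum of $r_{C'}$ over $N(C)\cap F$. By (6),
$$\psi(C)=\sum_{C'\in F}B(C,C')\,r_{C'}\le u+1,$$
so $r_C\ge(w_C/c)e^{-u}$. Using the same $\psi$ for the smaller sets, the induction hypothesis yields
$$Z(F)=Z(F-C)+\frac{w_C}cZ(F-C-N(C))\le e^{\Phi(F)-r_C}\Big(1+\frac{w_C}ce^{-u}\Big)\le e^{\Phi(F)}.$$
To finish, bound $\Phi(\mathcal P)$ by taking $\psi_Q=d_Q/c$. $\square$

A *description* consists of a prefix-free header followed by symbols. Before each symbol, the reader computes a probability distribution for it from what it has already read. The length of a description is the length of its header in nats, plus the sum of $\log(1/\text{probability})$ over its symbols. By Kraft's inequality, at most $e^x$ inputs have descriptions of length at most $x$.

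List $\mathcal P$ as $C_1,\dots,C_p$ in order of formation, with labels $j_1,\dots,j_p$ and weights $w_1,\dots,w_p$. A reader who follows the run does not know the future pieces, and describing all of them would cost too much. The next lemma shows that a sample of density $O(1/c)$ suffices. Such a sample is cheap because $\log n=o(c)$.

**Lemma 10.** *Suppose that, when $C_t$ is formed, the reader knows the run so far, the pieces $C_1,\dots,C_t$, and the labels $j_1,\dots,j_{t-1}$. Then each $j_t$ can be supplied at that moment, with total length, header included, at most*
$$p\log c-\frac1{2c}\sum_Qd_Q^2+3p+o(n).$$

**Proof.** Fix the input. Sample each $C_t$ independently with probability $R^2/c$, and let $\xi_t$ indicate that it is sampled. For each sampled piece, the header lists its index, its instances, the integer $c\log w_t$, and its sampled neighbors. Degrees are at most $s^2c$, so the expected header length is $O((n/c)\log n)=o(n)$.

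When $C_t$ is formed, the reader knows $H(C_t)$ and hence the earlier neighbors of $C_t$. It also knows the sampled later neighbors. Indeed, every batch in $H(C_t)$ has been completed, and it belongs to $H(C_u)$, for $u>t$, exactly when it contains an unshared visit by an instance of $C_u$.

Define $\hat Z$ on sets of sampled pieces in the same way as $Z$, with $w_t/R^2$ in place of $w_t/c$. Let $F_t^j$ be the set of sampled $C_u$, $u>t$, that have no neighbor of label $j$ among $C_1,\dots,C_{t-1}$. Put $g_t(j)=0$ if $C_t$ has an earlier neighbor of label $j$. Otherwise put
$$g_t(j)=\frac{\hat Z(F_t^j-N(C_t))}{\hat Z(F_t^j)}\in(0,1].$$
The reader uses the distribution proportional to $g_t$. Note that $g_t(j_t)>0$, and that $g_t$ does not depend on $\xi_t$.

Let $Y_t^j$ be the value of $\hat Z$ on the set defined like $F_t^j$ but with $u\ge t$. Then $Y_{p+1}^j=1$, and $Y_1^j$ is the value $\hat Z_0$ on the whole sample. Moreover,
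$$Y_t^j=\hat Z(F_t^j)\Big(1+\frac{\xi_tw_tg_t(j)}{R^2}\Big),\qquad Y_{t+1}^j=\hat Z(F_t^j)\cdot\begin{cases}g_t(j)&j=j_t,\\1&j\ne j_t.\end{cases}$$
Telescoping over $t$ for each $j$, the total length of the symbols is
$$\sum_t\log\sum_jg_t(j)+c\log\hat Z_0-\sum_{t,j}\log\Big(1+\frac{\xi_tw_tg_t(j)}{R^2}\Big).\tag{8}$$

We bound the expectation of (8) over the sample. For the first term,
$$\log\sum_jg_t(j)\le\log\frac c{w_t}+\frac{w_t}c\sum_jg_t(j)-1.$$
For the second, $\mathbb E\log\hat Z_0\le\log\mathbb E\hat Z_0=\log Z(\mathcal P)$. For the third, $\log(1+x)\ge x-x^2/2$ and $w_tg_t(j)\le R$ give
$$\mathbb E\Big[\sum_j\log\Big(1+\frac{\xi_tw_tg_t(j)}{R^2}\Big)\,\Big|\,g_t\Big]\ge\frac{w_t}c\sum_jg_t(j)-\frac12.$$
So the expectation is at most $p\log c-\sum_t\log w_t+c\log Z(\mathcal P)$. Apply Lemma 9, and choose a sample whose total length is at most the average. $\square$

**Proof** *(of Theorem 2).* We describe a typical input to a reader who simulates the algorithm. The header states which of the at most $2n$ clusters, in order of formation, are pieces, and which of these lie in $\mathcal P$. This takes at most $\mu n\log(4e/\mu)+o(n)$ nats. The header of Lemma 10 follows.

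Whenever a piece is formed, we supply its label. For pieces in $\mathcal P$ we use Lemma 10, and for each other piece we spend $\log c$.

The reader can answer a comparison unaided if its endpoints lie in one cluster, or if both lie in pieces already formed. Every other answer is supplied as a symbol, with odds $2/c$ for a positive answer. The positive answers supplied are exactly the $n-m$ merges inside pieces. There are at most $\Pi/2$ comparisons, so these symbols have total length at most
$$(n-m)\log(c/2)+\Pi/c.$$

At the end, the reader knows $y$. By (7) and $m\le\mu n$, the total length is at most
$$n\log c-n\log2+\frac{\Pi}{2c}+\Big(2.5\sqrt\mu+4\mu+\mu\log\frac{4e}\mu+o(1)\Big)n.$$
Here $\Pi/(2c)\le0.55n$ and $\log2>0.69$. Choose $s$ so large that the terms involving $\mu$ sum to less than $0.03$. Every typical input then has a description of length at most $n\log c-0.1n$. Typical inputs therefore have probability at most $e^{-0.1n}$, whereas we showed that their probability is at least $1/11-o(1)$. This contradicts (1). $\square$

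## 4 Conclusions and further research

When teachers see large batches that cover only a small fraction of the classes, the cost per instance depends on the size of the data set long after every class is well represented. About $c/l$ labels per instance suffice when $n\ge3^c$. A constant factor more is necessary throughout the range $c/\delta\le n\le e^{\delta c}$, which includes all data sets of polynomial size with many instances per class.

Our proof shows that this factor exceeds one but does not determine it, and the value of $\delta$ that it yields is extremely small. The representatives algorithm of Gilad-Bachrach et al. (2009) loses a factor of $3/2$ as $\alpha\to0$. Finding the best factor for data sets of polynomial size is the main open problem. We also do not know whether the effect is present for every fixed $\alpha$, or whether it already appears when teachers see three instances at a time.

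## References

Black, H., Mazumdar, A., & Saha, B. (2025). Learning partitions with optimal query and round complexities. *COLT*. arXiv:2505.05009.

Chakrabarty, D., Dudeja, A., & Saulpic, D. (2026). Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176.

Davies, E. (2026). Random independent sets and local sparsity. arXiv:2609.04654.

Galvin, D. (2012). Counting colorings of a regular graph. arXiv:1205.2718.

Gilad-Bachrach, R., Bar-Hillel, A., & Ein-Dor, L. (2009). Efficient human computation: the distributed labeling problem. arXiv:0903.1125.

Kleitman, D. J., & Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 167–172.

Liu, X., & Mukherjee, S. (2022). Tight query complexity bounds for learning graph partitions. *COLT*. arXiv:2112.07897.

Lutz, Q., de Panafieu, É., Scott, A., & Stein, M. (2021). Active clustering for labeling training data. *NeurIPS*.
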